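# HYBRID STEEPEST-DESCENT METHOD WITH NON-VANISHING ORBIT ERRORS, AND A RENEWAL CRITERION FOR KIRK'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with a fixed point on a Banach space $X$. We study the relaxed hybrid steepest-descent method with steps $\lambda_n$, in which $Tx_n$ is replaced by $\alpha_nTx_n+(1-\alpha_n)y_n$ for an arbitrary $y_n$ in the closed convex hull of the orbit of $x_n$. Saeidi and Haydari require $1-\alpha_n=o(\lambda_n)$. We show that in uniformly smooth spaces this condition can be replaced by $\lambda_n=o(\alpha_n)$, so the weight of the error may tend to one. The corresponding statement for errors admitting a center is false. For general spaces we determine exactly which fixed weights can stall the method. Given a probability sequence $(\mu_i)_{i\ge1}$ with $\mu_1>0$, the equation $x=\sum\mu_iT^ix$ forces $Tx=x$, for all nonexpansive mappings with bounded orbits in all Banach spaces, if and only if the renewal sequence of $(\mu_i)$ is not square summable.

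MSC(2020): Primary: 47H09; Secondary: 47J20, 46B20, 60K05.

Keywords: Hybrid steepest-descent method, nonexpansive mapping, uniform smoothness, Kirk iteration, renewal sequence.

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$, let $T:X\to X$ be nonexpansive with $C=Fix(T)\ne\emptyset$, and let $F:X\to X$. The problem $VI^*(F,C)$ asks for a point $x^*\in C$ with
$$\langle Fx^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.$$
Yamada's hybrid steepest-descent method [21] solves this problem in Hilbert space without projecting onto $C$. It was refined by Xu and Kim [20] and carried over to Banach spaces by Ceng, Ansari and Yao [4]. Saeidi and Haydari [15] inserted an error $y_n$ into the method:
$$\begin{cases}z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_n\{z_n-\lambda_nFz_n\}.\end{cases}\tag{1.1}$$
They allow, in particular, any $y_n\in H(x_n)$, where
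$$H(x)=\overline{co}\{T^ix:i=0,1,2,\dots\}.$$
We call such a $y_n$ an *orbit error*. In reflexive spaces with weakly sequentially continuous $J$, and for suitable $F$, they prove that $x_n\to x^*$ under the conditions

(C1) $\lambda_n\to0$;

(C2) $\sum\lambda_n=\infty$;

(C3) $(1-\alpha_n)/\lambda_n\to0$;

(C4) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Condition (C3) makes the error negligible. The only property of the orbit used in [15] is that the error admits a center in the sense of [6]. This raises a question: *how large may an orbit error be, and can it ever cancel the progress made by $T$?*

The closest earlier results are as follows. Kirk [10] proved, in every Banach space, that a finite convex combination $\sum_{i=0}^d\mu_iT^i$ with $\mu_1>0$ has the same fixed points as $T$. In strictly convex spaces, Bruck's lemma [3] extends this to infinite combinations when $C\neq\emptyset$. Kirk's iteration was studied in uniformly convex spaces with variable coefficients by Groetsch [7] and with infinitely many coefficients by Massa [12]. Suzuki [17] obtained the analogue of Kirk's theorem for invariant means, assuming compactness, or weak compactness and Opial's condition.

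For Halpern-type methods, strong convergence without strict convexity is known for a single averaged mapping [18]. Varying mappings are usually required to vary slowly (see [1]), or are handled by uniform convexity and the technique of Maingé [11]. Neither approach applies to arbitrary orbit errors when the sphere has flat pieces.

In this paper we prove the following.

1. If $X$ is uniformly smooth and $F$ is Lipschitzian and strongly accretive, then (1.1) converges for all orbit errors under (C2), (C4) and
$$(C3)'\qquad\lambda_n/\alpha_n\to0$$
(Theorem 4.1). Boundedness of $\lambda_n/\alpha_n$ is not enough. The same holds in the setting of [15], provided that $X$ is strictly convex, or the orbits are relatively compact, or the errors use boundedly many powers of $T$.

2. For errors which merely admit a center, even an arbitrarily small constant weight can stall the method, in a space belonging to both classes (Theorem 5.1).

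3. Let $(u_n)$ be the renewal sequence of a probability sequence $(\mu_i)_{i\ge1}$. In every Banach space, if $x=\sum\mu_iT^ix$ and the orbit of $x$ has diameter $\Delta<\infty$, then
$$\sum_{i\ge1}\mu_i\|x-T^ix\|\le\frac{\Delta}{\sum_{n\ge0}u_n^2}.$$
This is sharp for every $(\mu_i)$ (Theorem 6.1), and it gives the exact range of validity of Kirk's theorem for infinite sums (Corollary 7.1).

We do not know whether the three alternative provisos in item 1 can be omitted altogether. They can be omitted when $\alpha_n$ is constant and the error is given by one nonexpansive mapping (Corollary 4.2).

## 2. Preliminaries

We say that $X$ is *of type* (S) if it is uniformly smooth, and *of type* (W) if it is reflexive and $J$ is single-valued and weakly sequentially continuous. In both cases $X^*$ is strictly convex. We put $j(x)=Jx/\|x\|$ and $j(0)=0$, and we use freely the subgradient inequalities
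$$\|x+y\|\le\|x\|+\langle y,j(x+y)\rangle,\qquad\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.$$

A mapping $F$ is *$\delta$-strongly accretive* if $\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2$ for all $x,y$. It is *$\lambda$-strictly pseudocontractive* if the same pairing is at most $\|x-y\|^2-\lambda\|x-y-(Fx-Fy)\|^2$. Here $\delta,\lambda\in(0,1)$. We consider two settings, the second being that of [15]:

(A) $X$ is of type (S), and $F$ is Lipschitzian and $\delta$-strongly accretive.

(B) $X$ is of type (W), and $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$.

For $f\in X^*$ with $\|f\|=1$, define the slice
$$B(f,\rho,\eta)=\{v\in X:\|v\|\le\rho,\ \langle v,f\rangle\ge\rho-\eta\}.$$

**Lemma 2.1.** *Let $X$ be of type (S) or (W). Then $J$ is norm-to-weak\* uniformly continuous on bounded sets. Moreover, given $a\in X$, $0<\varepsilon<R$ and $\gamma>0$, there is $\eta>0$ such that $|\langle a,j(v)-f\rangle|\le\gamma$ whenever $\|f\|=1$, $\rho\in[\varepsilon,R]$ and $v\in B(f,\rho,\eta)$.*

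*Proof.* The first assertion is classical for type (S). For type (W) it follows by passing to weakly convergent subsequences.

Choose $s>0$ with $|\langle a,j(v\pm sa)-j(v)\rangle|\le\gamma/2$ for $\varepsilon/2\le\|v\|\le R$, and let $\eta=\min\{\varepsilon,s\gamma\}/2$. For $h=\pm a$ and $v$ in the slice,
$$\|v\|-\eta+s\langle h,f\rangle\le\|v+sh\|\le\|v\|+s\langle h,j(v+sh)\rangle.$$
Hence $\langle h,f-j(v)\rangle\le\gamma$. □

**Lemma 2.2** ([14] for type (S), [19] for type (W))**.** *Let $T:X\to X$ be nonexpansive with $C=Fix(T)\neq\emptyset$. For $a\in X$, the solution of $\zeta_t=ta+(1-t)T\zeta_t$ converges strongly, as $t\downarrow0$, to a point $Qa$. The mapping $Q$ is a nonexpansive retraction onto $C$, and $Qa$ is the only $p\in C$ with $\langle a-p,J(q-p)\rangle\le0$ for all $q\in C$.*

**Lemma 2.3.** *Under (A) or (B) there are $\tau,s_0\in(0,1)$ such that $I-sF$ is $(1-s\tau)$-Lipschitzian for $0<s\le s_0$. The problem $VI^*(F,C)$ has a unique solution $x^*$, and $Q(x^*-Fx^*)=x^*$.*

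*Proof.* Under (B) the first assertion is from [4]; see [15, Lemma 2.2]. Under (A), put $v=(x-y)/\|x-y\|$ and $w=(Fx-Fy)/\|x-y\|$. The vectors $w$ are uniformly bounded and $j$ is uniformly continuous near the unit sphere. So, for all small $s$ independently of $x,y$,
$$\|v-sw\|\le1-s\langle w,j(v-sw)\rangle\le1-s\delta/2.$$
By Lemma 2.2, for each $s>0$ the solutions of $VI^*(F,C)$ are the fixed points of $Q(I-sF)$. For $s=s_0$ this mapping is a contraction. □

The following identity is well known.

**Lemma 2.4.** *If $X$ is of type (W) and $h_n\rightharpoonup h$, then $\|h_n-q\|^2-\|h_n\|^2\to\|h-q\|^2-\|h\|^2$ for every $q\in X$.*

*Proof.* The left side equals $-2\int_0^1\langle q,J(h_n-sq)\rangle\,ds$. Apply dominated convergence. □

## 3. Orbits in faces of spheres

In a smooth space, the sets on which $J$ is constant are faces of the spheres centered at $0$. The next lemma is our substitute for strict convexity.

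**Lemma 3.1.** *Let $Y$ be a Banach space with strictly convex dual, and let $T:Y\to Y$ be nonexpansive with $T0=0$. If $Jv=Jw$ and $\|Tv\|=\|Tw\|=\|v\|$, then $JTv=JTw$.*

*Proof.* We may assume that $\rho=\|v\|>0$. Put $f=j(Tv)$, $g=j(Tw)$ and $h_t=T(tv)/t$ for $0<t<1$. Then $\|h_t\|\le\rho$. Since $Y$ is smooth and $\langle v,j(w)\rangle=\rho$, we have
$$\rho-t\langle h_t,f\rangle\le\|v-tv\|=\rho-t\rho,\qquad\rho-t\langle h_t,g\rangle\le\|w-tv\|=\rho-t\rho+o(t).$$
Thus $\langle h_t,f+g\rangle\ge2\rho-o(1)$. It follows that $\|f+g\|=2$, and so $f=g$. □

**Lemma 3.2.** *Let $Y$ and $T$ be as in Lemma 3.1, and let $Jv=JTv=Jw$. Suppose that $\zeta\in Y$ and $c>0$ satisfy*
$$\langle\zeta-T\zeta,J(h-\zeta)\rangle\ge c\tag{3.1}$$
*for all $h$ with $Jh=Jw$. If $\|T^iw\|=\|w\|$, then*
$$\|T^iw-\zeta\|^2\le\|w-\zeta\|^2-2ic.$$
*In particular, $\|T^iw\|<\|w\|$ for some $i$.*

*Proof.* The norms $\|T^kw\|$ are nonincreasing, so they are equal for $k\le i$. If $k<i$ and $JT^kw=Jv$, then Lemma 3.1 gives $JT^{k+1}w=JTv=Jv$. Hence $JT^kw=Jw$ for all $k\le i$. For $k<i$ we obtain
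$$\|T^{k+1}w-\zeta\|^2\le\|T^{k+1}w-T\zeta\|^2+2\langle T\zeta-\zeta,J(T^{k+1}w-\zeta)\rangle\le\|T^kw-\zeta\|^2-2c.\qquad□$$

For the rest of this section, $X$ is of type (S) or (W), and $T$, $C$, $Q$ are as in Lemma 2.2. As in Shioji and Takahashi [16], we take the comparison point on the path $\zeta_t$.

**Lemma 3.3.** *Let $Qa=0$ and $\gamma,R>0$. There are $\zeta$ with $\|\zeta\|\le1$ and $c>0$ such that (3.1) holds whenever $\|h\|\le R$ and $\langle a,Jh\rangle\ge\gamma$.*

*Proof.* We have $\zeta_t\to0$ and $\zeta_t-T\zeta_t=\frac t{1-t}(a-\zeta_t)$. By Lemma 2.1, $\langle a-\zeta_t,J(h-\zeta_t)\rangle\to\langle a,Jh\rangle$ uniformly for $\|h\|\le R$. Take $\zeta=\zeta_t$ and $c=t\gamma/2$ with $t$ small. □

**Theorem 3.4.** *Let $X$ be of type (S) or (W), and let $T:X\to X$ be nonexpansive with a fixed point. If $x=\alpha Tx+(1-\alpha)y$ with $0<\alpha<1$ and $y\in H(x)$, then $Tx=x$.*

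*Proof.* After a translation, $Qx=0$. Suppose that $x\ne0$. Since $\|Tx\|,\|y\|\le\|x\|$, pairing the equation with $Jx$ gives
$$\langle Tx,Jx\rangle=\langle y,Jx\rangle=\|x\|^2.$$
In particular $JTx=Jx$. Take $\zeta,c$ from Lemma 3.3 with $a=x$, $\gamma=\|x\|^2$ and $R=\|x\|$, and apply Lemma 3.2 with $v=w=x$. There is a least $d$ with $\|T^dx\|<\|x\|$.

For $i\ge d$ we have $\langle T^ix,Jx\rangle\le\|T^dx\|\|x\|<\|x\|^2$. So, along convex combinations of the orbit converging to $y$, the total weight of these indices tends to $0$. Therefore $y\in co\{x,\dots,T^{d-1}x\}$. Lemma 3.2 now gives $\|y-\zeta\|\le\|x-\zeta\|$ and $\|Tx-\zeta\|<\|x-\zeta\|$, which contradicts the equation. Hence $x=0\in C$. □

For errors that change at every step we need a uniform version of Lemma 3.2.

**Proposition 3.5.** *Let $d\in\{1,2,\dots,\infty\}$. Assume that $X$ is of type (S), or that $X$ is of type (W) and one of the following holds: $X$ is strictly convex; all orbits of $T$ are relatively compact; $d<\infty$. Let $Qa=0$ and $0<\varepsilon<R$.*

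*Then there are $\zeta$ with $\|\zeta\|\le1$ and $c,\eta>0$ with the following property. If $\|f\|=1$, $\langle a,f\rangle\ge\varepsilon$, $\rho\in[\varepsilon,R]$, and $B=B(f,\rho,\eta)$ contains both $v$ and $Tv$ for some $v$, then*
$$\|T^iw-\zeta\|^2\le\|w-\zeta\|^2-c$$
*for all integers $1\le i\le d$ and all $w$ with $w,T^iw\in B$.*

*Proof.* Take $\zeta,c$ from Lemma 3.3 with $\gamma=\varepsilon^2/2$ and radius $R+1$. Suppose that no $\eta$ works. Then there are $f_n,\rho_n$ as in the statement, integers $1\le i_n\le d$, and points
$$v_n,\ Tv_n,\ w_n,\ T^{i_n}w_n\in B(f_n,\rho_n,1/n)\tag{3.2}$$
such that
$$\|T^{i_n}w_n-\zeta\|^2>\|w_n-\zeta\|^2-c.\tag{3.3}$$
We may assume that $\rho_n\to\rho$ and $i_n\to i\in\{1,2,\dots,\infty\}$.

*Type (S).* Let $Y\supset X$ be the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. It is uniformly smooth, so its dual is strictly convex. The mapping $T$ extends coordinatewise to a nonexpansive mapping on $Y$, and the duality mapping of $Y$ acts coordinatewise.

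Put $v=(v_n)$, $w=(w_n)$ and $f=(f_n)$. By (3.2), $Jv=JTv=Jw=\rho f$. If $Jh=\rho f$, then $\|h\|\le R$ and $\langle a,Jh\rangle\ge\varepsilon^2$. Applying Lemma 3.3 to the coordinates of $h$ shows that (3.1) holds in $Y$.

For $k\le i_n$ we have $\rho_n\ge\|T^kw_n\|\ge\rho_n-1/n$. So $\|T^kw\|=\|w\|$ for every finite $k\le i$. By Lemma 3.2, $i$ is finite and $\|T^iw-\zeta\|^2\le\|w-\zeta\|^2-2c$. This contradicts (3.3).

*Type (W).* We may assume that $\rho_nf_n\rightharpoonup g$ and that the four sequences in (3.2) converge weakly to $v,v',w,w'$. Lemma 2.1 and the weak continuity of $J$ give
$$Jv=Jv'=Jw=Jw'=g,\qquad\|g\|\le R,\qquad\langle a,g\rangle\ge\varepsilon^2.$$
By Lemma 2.4, each of the four sequences $h_n\rightharpoonup h$ satisfies
$$\lim_n\|h_n-q\|^2=\|h-q\|^2+\rho^2-\|g\|^2,\quad\forall q\in X.\tag{3.4}$$
Letting $n\to\infty$ in $\|Tv_n-Tv\|\le\|v_n-v\|$, we get $v'=Tv$.

If $X$ is strictly convex, then $J$ is injective, so $v\in C$. Lemma 2.2 then gives $\langle a,g\rangle\le0$, a contradiction.

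In the other two cases we may assume that $T^{i_n}w$ converges in norm. By (3.4) and the inequality $\|T^{i_n}w_n-T^{i_n}w\|\le\|w_n-w\|$, its limit is $w'$. Since $\|w'\|=\|w\|$, we have $\|T^kw\|=\|w\|$ for every finite $k\le i$. By Lemma 3.2, $i$ is finite and $\|w'-\zeta\|^2\le\|w-\zeta\|^2-2c$. This contradicts (3.3) and (3.4). □

## 4. Iterative methods with orbit errors

**Theorem 4.1.** *Let $T:X\to X$ be nonexpansive with $C=Fix(T)\ne\emptyset$. Let $\{\alpha_n\},\{\lambda_n\}\subset(0,1]$ and $\{\beta_n\}\subset[0,1]$ satisfy*

(C2) $\sum\lambda_n=\infty$;

(C3)′ $\lambda_n/\alpha_n\to0$;

(C4) $0<\liminf\beta_n\le\limsup\beta_n<1$.

*Let $\{x_n\}$ be generated by (1.1) with arbitrary $x_0\in X$ and $y_n\in H(x_n)$. Assume either (A), or (B) together with one of the following:*

(i) *$X$ is strictly convex;*

(ii) *all orbits of $T$ are relatively compact;*

(iii) *there is an integer $d\ge1$ with $y_n\in co\{x_n,Tx_n,\dots,T^dx_n\}$ for all $n$.*

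*Then $\{x_n\}$ converges strongly to the solution $x^*$ of $VI^*(F,C)$.*

*Proof.* Put $d=\infty$ unless we are in case (iii). After a translation, $x^*=0$. Then $T0=0$, and $Qa=0$ for $a=-F0$. Since $\lambda_n\to0$, we may discard finitely many terms and assume that $\lambda_n\le s_0$ and $b\le\beta_n\le1-b$ for some $b>0$. The argument has five steps.

**Step 1.** *Basic estimates.*

With $F_n=I-\lambda_nF$ we have
$$x_{n+1}=(1-\beta_n)x_n+\beta_n(F_nz_n-F_n0)+\beta_n\lambda_na.$$
Since $\|z_n\|\le\|x_n\|$, Lemma 2.3 gives
$$\|x_{n+1}\|\le(1-\tau\beta_n\lambda_n)\|x_n\|+\beta_n\lambda_n\langle a,j(x_{n+1})\rangle.\tag{4.1}$$
So $\|x_n\|\le R-1$, where $R=1+\max\{\|x_0\|,\|a\|/\tau\}$. As $F$ is Lipschitzian, $\{Fz_n\}$ is bounded.

Approximate $y_n$ within $\lambda_n$ by a finite convex combination of the points $T^ix_n$, $i\le d$. We can then write
$$x_{n+1}=\sum_{i\ge0}p_{n,i}T^ix_n+e_n,\qquad\|e_n\|\le K\lambda_n,\qquad p_{n,0}\ge b,\qquad p_{n,1}\ge b\alpha_n.\tag{4.2}$$
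Here $K$ is a constant and $(p_{n,i})_i$ is a finitely supported probability sequence vanishing for $i>d$. In particular, $\|x_{n+1}\|\le\|x_n\|+K\lambda_n$.

**Step 2.** *Division into blocks.*

Fix $\varepsilon\in(0,1)$ and put $\varepsilon_1=\tau\varepsilon/8$. Take $\zeta,c,\eta$ from Proposition 3.5 for $\varepsilon_1$ and $R$. By Lemma 2.1 we may decrease $\eta$ so that $\eta\le\varepsilon/2$ and
$$|\langle a,j(v)-f\rangle|\le\varepsilon_1\quad\text{for }\|f\|=1,\ \rho\in[\varepsilon,R],\ v\in B(f,\rho,\eta).\tag{4.3}$$
Let $M=((R+1)^2+1)/c$. Since $\sum\alpha_k=\infty$, for each $n$ there is a least $m=m(n)>n$ with $\sum_{k=n}^{m-1}(1-p_{k,0})\ge M$. This sum is at most $M+1$. Put
$$\Lambda_n=\sum_{k=n}^{m-1}\lambda_k,\qquad A_n=\sum_{k=n}^{m-1}p_{k,1}\le M+1.$$
By (C3)′ and (4.2), $\Lambda_n/A_n\to0$, and hence $\Lambda_n\to0$.

We claim that, for all large $n$,
$$\|x_n\|\ge\varepsilon\ \Longrightarrow\ \|x_{m(n)}\|\le\|x_n\|-\tfrac14b\tau\varepsilon\Lambda_n.\tag{4.4}$$
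In proving this we may assume that $\|x_m\|>\|x_n\|-\Lambda_n>0$. Put $f=j(x_m)$ and $\rho=\|x_n\|+K\Lambda_n$. For large $n$ we have $\rho\in[\varepsilon,R]$. Let $B=B(f,\rho,\eta)$.

**Step 3.** *For large $n$, the slice $B$ contains $x_n,\dots,x_m$, and it contains $Tx_k$ for some $n\le k<m$.*

Let $D(v)=\rho-\langle v,f\rangle$. All points $T^ix_k$ with $n\le k\le m$ have norm at most $\rho$, so $D\ge0$ at these points. Also $D(x_m)\le(K+1)\Lambda_n$.

Put $\theta_k=\prod_{l=k}^{m-1}p_{l,0}$, with $\theta_m=1$. Since $\log p\ge-(1-p)/b$ on $[b,1]$, we have $1\ge\theta_k\ge\theta:=e^{-(M+1)/b}$. By (4.2),
$$\theta_{k+1}D(x_{k+1})\ge\theta_kD(x_k)+\theta\sum_{i\ge1}p_{k,i}D(T^ix_k)-K\lambda_k.$$
Sum from any index of the block up to $m-1$. With $L=(2K+1)/\theta$, this gives
$$\max_{n\le k\le m}D(x_k)\le L\Lambda_n,\qquad\sum_{k=n}^{m-1}\sum_{i\ge1}p_{k,i}D(T^ix_k)\le L\Lambda_n.\tag{4.5}$$
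The terms with $i=1$ show that $\min_{n\le k<m}D(Tx_k)\le L\Lambda_n/A_n$. Both $L\Lambda_n$ and $L\Lambda_n/A_n$ are eventually smaller than $\eta$.

**Step 4.** *For large $n$, $\langle a,f\rangle<\varepsilon_1$.*

Suppose not. By Step 3, Proposition 3.5 applies to $B$. Consider the pairs $(k,i)$ with $n\le k<m$ and $1\le i\le d$. If $T^ix_k\in B$, then
$$\|T^ix_k-\zeta\|^2\le\|x_k-\zeta\|^2-c.$$
By (4.5), the weights $p_{k,i}$ of the remaining pairs add up to at most $L\Lambda_n/\eta$. For these pairs we use $\|T^ix_k-\zeta\|^2\le(R+1)^2$. By (4.2) and convexity,
$$\|x_{k+1}-\zeta\|^2\le\sum_{i\ge0}p_{k,i}\|T^ix_k-\zeta\|^2+2(R+1)K\lambda_k.$$
Summation over the block yields
$$0\le\|x_m-\zeta\|^2\le(R+1)^2-cM+\Big\{\big((R+1)^2+c\big)\frac L\eta+2(R+1)K\Big\}\Lambda_n.$$
The right side tends to $-1$, a contradiction for large $n$.

**Step 5.** $x_n\to0$.

By Steps 3 and 4 and (4.3), we have $\|x_k\|\ge\varepsilon/2$ and $\langle a,j(x_{k+1})\rangle\le\tau\varepsilon/4$ for $n\le k<m$. So (4.1) gives $\|x_{k+1}\|\le\|x_k\|-b\tau\varepsilon\lambda_k/4$. This proves (4.4).

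Choose $n_0$ so that (4.4) and $K\Lambda_n\le\varepsilon$ hold for $n\ge n_0$, and put $n_{l+1}=m(n_l)$. By (4.4) and (C2), $\|x_{n_l}\|<\varepsilon$ for some $l$. Within a block the norm grows by at most $\varepsilon$, and a block starting with norm at least $\varepsilon$ ends with a smaller norm. By induction, $\|x_{n_{l'}}\|\le2\varepsilon$ for all $l'\ge l$. Hence $\limsup\|x_n\|\le3\varepsilon$, and $\varepsilon$ was arbitrary. □

**Corollary 4.2.** *Assume (B), (C1), (C2) and (C4), with $T$ as above. Let $\alpha_n=\alpha\in(0,1)$ and $y_n=Sx_n$, where $S:X\to X$ is nonexpansive and $Sx\in H(x)$ for all $x$. Then (1.1) converges strongly to $x^*$.*

*Proof.* By Theorem 3.4, the nonexpansive mapping $\alpha T+(1-\alpha)S$ has fixed point set $C$. Apply the result of [15] quoted in the introduction to this mapping, with no error. □

**Remark 4.3.** Condition (C3)′ cannot be replaced by $\lambda_n/\alpha_n\le1/M$, however large $M$ is. Take $X=\mathbb R$, $T=0$, $Fx=x-1$, $y_n=x_n$ and $\alpha_n=M\lambda_n$, with (C1), (C2) and (C4). Then
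$$x_{n+1}=x_n+\beta_n\lambda_n\big(1-(M+1-M\lambda_n)x_n\big),$$
so $x_n\to1/(M+1)\notin C$.

## 5. Errors admitting a center

One might expect the preceding proofs to need only the inequalities $\|y_n-p\|\le\|x_n-p\|$ for $p\in C$. They do not suffice.

**Theorem 5.1.** *There is a space $X$, isomorphic to $\ell_2$ and of both types (S) and (W), with the following property. For each $\alpha\in(0,1)$ there are nonexpansive mappings $T,S:X\to X$ with $\emptyset\ne Fix(T)\subset Fix(S)$, and a point $\bar x\notin Fix(T)$ with*
$$\bar x=\alpha T\bar x+(1-\alpha)S\bar x.$$
*Consequently, (1.1) with $\alpha_n=\alpha$, $y_n=Sx_n$, $Fx=x-\bar x$ and $x_0=\bar x$ stays at $\bar x$.*

*Proof.* Let $|\cdot|$ be the norm of $\ell_2$ and $(e_n)_{n\ge1}$ its usual basis. Put $k_n=4^{-n}e_n$, and let $V$ be one quarter of the right shift, so that $Vk_n=k_{n+1}$. The set
$$P=\Big\{\sum c_nk_n:c_n\ge0,\ \sum c_n\le1\Big\}$$
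is compact and convex, and $VP\subset P$. Give $X=\mathbb R\times\ell_2$ the equivalent norm whose dual norm is
$$\|(t,h)\|_*^2=N(t,h)^2+|h|^2,\qquad N(t,h)=\max_{k\in P}|t+\langle k,h\rangle|\ge|t|.$$

**Step 1.** *$X$ is of types (S) and (W).*

Let $(t_n,h_n)$ and $(t_n',h_n')$ be unit vectors of $X^*$ whose midpoints have norms tending to $1$. Since $N^2$ is convex, the parallelogram law gives $h_n-h_n'\to0$. Hence the values of $N(\cdot,h_n)$ at $t_n$, $t_n'$ and $(t_n+t_n')/2$ differ by $o(1)$. Now $N(t,h)=|t+m(h)|+l(h)$, where $m(h)$ and $l(h)$ are the midpoint and half-length of the interval $\langle P,h\rangle$. It follows that $t_n-t_n'\to0$. So $X^*$ is uniformly convex and $X$ is uniformly smooth.

Next, $g=J\xi$ if and only if $2\langle\xi,g'\rangle\le\|g+g'\|_*^2-\|g\|_*^2$ for all $g'$. Since $P$ is compact, the right side is weakly sequentially continuous in $g$. So if $\xi_n\rightharpoonup\xi$, every weak subsequential limit of $J\xi_n$ equals $J\xi$.

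**Step 2.** *We have $\|(s,k)\|\ge|s|$. For $s>0$, equality holds if and only if $k\in sP$.*

The inequality follows from $\|(1,0)\|_*=1$. If $k\in P$, then $\|(1,k)\|\le1$ by the definition of $N$. If $k\notin P$, choose $h$ with $\langle k,h\rangle>\sigma:=\max\langle P,h\rangle$. For small $r>0$,
$$\|(1,rh)\|_*=1+r\sigma+O(r^2)<1+r\langle k,h\rangle,$$
so $\|(1,k)\|>1$.

**Step 3.** *The mappings.*

Put $\bar k=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}k_n$ and $\bar x=(1,\bar k)$. Define
$$T(s,k)=\Big(\frac{s+1-\|\bar x-(s,k)\|}2,\ Vk\Big),\qquad S(s,k)=(s,\ s^+k_1).$$
A difference of two values of $S$ has the form $(s-s')(1,\vartheta k_1)$ with $\vartheta\in[0,1]$. So $S$ is nonexpansive by Step 2.

For $t\ge0$ we have
$$|\langle T\xi-T\xi',(t,h)\rangle|\le\tfrac12\|\xi-\xi'\|\big(t+\|(t,2V^*h)\|_*\big).$$
Write $N=N(t,h)$ and $\nu=\|(t,h)\|_*$, so that $t\le N\le\nu$. For $k\in P$,
$$-|h|/8\le t+2\langle Vk,h\rangle\le2N-t,$$
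and also $|2V^*h|\le|h|/2$. Therefore
$$\|(t,2V^*h)\|_*^2\le(2N-t)^2+|h|^2\le(2\nu-t)^2.$$
The last inequality holds because $(2\nu-t)^2-(2N-t)^2\ge4\nu(\nu-N)\ge2|h|^2$. Hence $T$ is nonexpansive.

A point $(s,k)$ is fixed by $T$ exactly when $k=0$ and $\|(1-s,\bar k)\|=1-s$. The coefficients of $\bar k$ add up to $1$, so Step 2 gives $Fix(T)=\{(s,0):s\le0\}\subset Fix(S)$. Finally, $T\bar x=(1,V\bar k)$, $S\bar x=(1,k_1)$ and $\bar k=\alpha V\bar k+(1-\alpha)k_1$. □

## 6. Some results in general Banach spaces

We now drop all geometric assumptions and fix the weights. Let $\mu_i\ge0$ with $\sum_{i\ge1}\mu_i=1$. (A weight less than one on $T^0$ can be removed from the equation $x=\sum\mu_iT^ix$ by normalization.) The *renewal sequence* is defined by
$$u_n=0\ \ (n<0),\qquad u_0=1,\qquad u_n=\sum_{i\ge1}\mu_iu_{n-i}\ \ (n\ge1).$$
Equivalently, $\sum u_nz^n=1/(1-\varphi(z))$, where $\varphi(z)=\sum\mu_iz^i$. Put
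$$U=\sum_{n\ge0}u_n^2\in(1,\infty],\qquad T_\mu x=\sum_{i\ge1}\mu_iT^ix.$$

The quantity $U$ governs the coalescence of ancestral lines in the model of Hammond and Sheffield [8], and the function $g$ below is their coalescence probability. Random walks and extremal examples in the supremum norm were used for the Krasnosel'skii–Mann iteration in [2, 5]. Our proof is analytic and does not rely on those papers.

**Theorem 6.1.** (a) *Let $T$ be a nonexpansive self-mapping of a subset of a Banach space, and let the orbit of $x$ have diameter $\Delta<\infty$. For $0<r<1$,*
$$\sum_{i\ge1}r^i\mu_i\|x-T^ix\|\le\frac\Delta{\sum_nr^{2n}u_n^2}+\frac{\|x-T_\mu x\|}{1-r}.\tag{6.1}$$
*In particular, if $T_\mu x=x$, then*
$$\sum_{i\ge1}\mu_i\|x-T^ix\|\le\Delta/U.\tag{6.2}$$

(b) *If $U<\infty$, there are a nonexpansive $T:c_0\to c_0$ with $Fix(T)=\{0\}$ and a unit vector $x=T_\mu x$ for which $\Delta=1$ and equality holds in (6.2).*

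*Proof.* For $p\in\mathbb Z$ put
$$G_r(p)=\sum_{n\in\mathbb Z}r^{2n+p}u_nu_{n+p},\qquad g_r=G_r/G_r(0).$$
The series converges because $0\le u_n\le1$. The function $g_r$ is even, and $0\le g_r\le1$ by the Cauchy–Schwarz inequality. The renewal equation gives
$$G_r(p)=r^{-p}u_{-p}+\sum_ir^i\mu_iG_r(p-i).$$
Hence
$$g_r(p)=\sum_ir^i\mu_ig_r(p-i)\quad(p\ge1),\qquad\sum_ir^i\mu_ig_r(i)=1-\frac1{G_r(0)}.\tag{6.3}$$

(a) Put $\varepsilon=\|x-T_\mu x\|$ and $d(p)=\|x-T^{|p|}x\|\le\Delta$. Since $\|T^ix-T^px\|\le d(p-i)$, for $p\ge1$ we have
$$d(p)-\Delta\le\varepsilon+\sum_i\mu_i\big(d(p-i)-\Delta\big)\le\varepsilon+\sum_ir^i\mu_i\big(d(p-i)-\Delta\big).$$
The function $e=d-\Delta(1-g_r)$ is even and bounded, and $e(0)=0$. By (6.3), for $p\ge1$,
$$e(p)\le\varepsilon+\sum_ir^i\mu_ie(p-i)\le\varepsilon+r\sup e.$$
So $\sup e\le\varepsilon/(1-r)$, that is,
$$d(i)\le\Delta(1-g_r(i))+\frac\varepsilon{1-r}.$$
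Multiply by $r^i\mu_i$, sum, and use the second identity in (6.3). This proves (6.1). Letting $r\uparrow1$ with $\varepsilon=0$ gives (6.2).

(b) We first show that
$$\Phi(k,l,m):=1+g_r(k-m)-g_r(k-l)-g_r(l-m)\ge0,\quad\forall k,l,m\in\mathbb Z.\tag{6.4}$$
This is clear if two arguments coincide. Otherwise, let $\Phi_i$ be the value of $\Phi$ after the smallest argument is increased by $i$. The first identity in (6.3) applies to the two terms containing that argument. The other two terms are unchanged and have a nonnegative sum. Hence
$$\Phi(k,l,m)\ge\sum_ir^i\mu_i\Phi_i\ge r\min\{0,\inf\Phi\}.$$
Since $\Phi$ is bounded and $r<1$, (6.4) follows.

As $(u_n)\in\ell_2$, the functions $g_r$ converge pointwise, as $r\uparrow1$, to
$$g(p)=U^{-1}\sum_nu_nu_{n+p}.$$
This function satisfies (6.3) and (6.4) with $r=1$. Moreover, $g(0)=1$, $g(p)<1$ for $p\ne0$, and $g(p)\to0$ as $|p|\to\infty$.

Index the coordinates of $c_0$ by $q=0,1,2,\dots$, and put
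$$w_p=\big(1,\ g(1-p),\ g(2-p),\ \dots\big),\qquad p\ge0.$$
By (6.4), $|g(q-p)-g(q-p')|\le1-g(p-p')$, with equality at $q=\max\{p,p'\}$. Thus
$$\|w_p-w_{p'}\|=1-g(p-p').\tag{6.5}$$
By (6.3), $w_0=\sum\mu_iw_i$. Define
$$T\xi=\big(\min\{\xi_0,1\},\ \min\{\xi_0,\,1-\|\xi-w_0\|\},\ \xi_1,\ \xi_2,\ \dots\big).$$
Each coordinate is $1$-Lipschitzian, so $T$ is nonexpansive. By (6.5), $Tw_p=w_{p+1}$. Hence $x=w_0$ satisfies $T_\mu x=x$, its orbit has diameter $1$, and
$$\sum\mu_i\|x-T^ix\|=\sum\mu_i(1-g(i))=1/U.$$

Finally, $T0=0$. Any fixed point $\xi\in c_0$ has $\xi_1=\xi_2=\dots=0$, $\xi_0\le1$ and $\min\{\xi_0,1-\|\xi-w_0\|\}=0$. This minimum is negative if $\xi_0<0$. It is positive if $0<\xi_0\le1$, because $\max_{q\ge1}g(q)<1$. So $\xi=0$. □

## 7. Application to Kirk's iteration

**Corollary 7.1.** *Let $\mu_1>0$ and $0<\beta<1$. The following are equivalent, where $T$ ranges over all nonexpansive self-mappings, with bounded orbits, of closed convex subsets of Banach spaces.*

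(i) $\sum u_n^2=\infty$.

(ii) *$Fix(T_\mu)=Fix(T)$ for every $T$.*

(iii) *For every $T$ and $x_0$, the iteration $x_{n+1}=(1-\beta)x_n+\beta T_\mu x_n$ satisfies $\|x_n-Tx_n\|\to0$ whenever it is bounded.*

*Proof.* By (6.2), (i) implies (ii).

Next assume (i), and let $\{x_n\}$ be bounded. The mapping $T_\mu$ is nonexpansive, so $\|x_n-T_\mu x_n\|\to0$ by Ishikawa's theorem on bounded averaged iterations [9]. Since $\|T^ix_n-T^ix_0\|\le\|x_n-x_0\|$, the orbits of the $x_n$ have diameters at most some $\Delta$. By (6.1),
$$r\mu_1\limsup_n\|x_n-Tx_n\|\le\frac{\Delta}{\sum_kr^{2k}u_k^2}.$$
Letting $r\uparrow1$ gives (iii).

If (i) fails, Theorem 6.1(b) contradicts both (ii) and (iii). □

Condition (i) holds whenever $\sum_{i>n}\mu_i=O(n^{-1/2})$. Indeed, in that case
$$1-\varphi(r)=(1-r)\sum_{n\ge0}r^n\sum_{i>n}\mu_i=O(\sqrt{1-r}),$$
whereas $(u_n)\in\ell_2$ would give $1/(1-\varphi(r))=\sum u_nr^n=o((1-r)^{-1/2})$. This contains Kirk's theorem. The exponent $1/2$ is exact, as the binomial series for $(I-T)^\gamma$ shows.

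**Corollary 7.2.** *Let $0<\gamma<1$. The implication*
$$\sum_{i\ge0}(-1)^i\binom\gamma iT^ix=0\ \Longrightarrow\ Tx=x$$
*holds for all nonexpansive mappings with bounded orbits in all Banach spaces if and only if $\gamma\ge1/2$.*

*Proof.* Take $\varphi(z)=1-(1-z)^\gamma$. Then $\mu_1=\gamma>0$, and $u_n$ is the $n$th coefficient of $(1-z)^{-\gamma}$. So $u_n\sim n^{\gamma-1}/\Gamma(\gamma)$, and $U=\infty$ exactly when $\gamma\ge1/2$. Apply Theorem 6.1. □

Finally, Theorem 3.4 and Theorem 4.1 need some assumption on the space.

**Corollary 7.3.** *For each $\alpha\in(0,1)$ there are a nonexpansive $T:c_0\to c_0$ with $Fix(T)=\{0\}$, a point $\bar x\ne0$ and $y\in H(\bar x)$ such that $\bar x=\alpha T\bar x+(1-\alpha)y$. Thus (1.1) with $\alpha_n=\alpha$, $y_n=y$, $Fx=x-\bar x$ and $x_0=\bar x$ stays at $\bar x$.*

*Proof.* Take $\varphi(z)=\alpha z+(1-\alpha)\big(1-(1-z)^{1/4}\big)$. For $|z|<1$,
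$$|1-\varphi(z)|\ge\operatorname{Re}(1-\varphi(z))\ge(1-\alpha)\cos(\pi/8)\,|1-z|^{1/4}.$$
So $1/(1-\varphi)$ belongs to the Hardy space $H^2$, that is, $U<\infty$ (see [13, Chapter 17]). Apply Theorem 6.1(b) and note that $\mu_1\ge\alpha$. □
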